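\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the free energy formula for traveling salesman
type problems with integrable potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Dean, Lancaster and Majumdar used a functional saddle point to compute the
free energy and the mean energy of a closed path through $N$ independent
random sites, at fixed temperature and large $N$. We give an elementary
proof of their formulas for every site distribution and every symmetric
potential $V$ such that $V$ is integrable and $e^{-\beta V}$ is integrable
for $\beta$ near the given inverse temperature. The quenched average is
taken by removing one site at a time and applying Jensen's inequality.
\end{abstract}

\maketitle

Let $x_1,\dots,x_N$, with $N\ge2$, be quenched sites drawn independently
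from a probability distribution $p$ on a domain $\mathcal D$, which may be
any measurable space. A closed path that visits each site once is specified
by a permutation $\sigma\in\Sigma_N$ and has energy
\begin{equation}
H(\sigma)=\sum_{i=1}^N V(x_{\sigma(i-1)},x_{\sigma(i)}),
\quad \sigma(0)=\sigma(N),
\end{equation}
where $V$ is a real, symmetric, measurable function. The partition function
is
\begin{equation}
Z_N=\frac1{N!}\sum_{\sigma\in\Sigma_N}e^{-\beta H(\sigma)} .
\end{equation}
We write $\langle\cdot\rangle$ for the thermal average over $\sigma$ and
$\E$ for the average over the sites. All integrals $\int$ and $\iint$ are
with respect to $p$ and $p\otimes p$.

One can picture the path as a ring polymer pinned at impurities. For
$V=|x-y|$ the model is the Euclidean traveling salesman problem (TSP) at
finite temperature, and negative $\beta$ gives the maximal TSP. Dean,
Lancaster and Majumdar \cite{dlm,dlm2} found that its thermodynamics at
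large $N$ is governed by one integral equation,
\begin{equation}
s(x)=\int \frac{e^{-\beta V(x,y)}}{s(y)}\,p(dy).
\label{eqs}
\end{equation}
We prove their main result in the following form.

\medskip
\noindent\textbf{Theorem.}
{\itshape Suppose that $\iint|V|<\infty$, and let $I$ be the interval of
real $\beta$ for which $\iint e^{-\beta V}<\infty$. For $\beta\in I$,
Eq.~(\ref{eqs}) has, up to null sets, exactly one positive solution with
$\ln s$ integrable, and
\begin{equation}
\frac1N\ln Z_N\longrightarrow\psi(\beta)=2\int\ln s .
\label{eqfree}
\end{equation}
For $\beta$ in the interior of $I$, $\psi$ is differentiable and
\begin{equation}
\frac{\langle H\rangle}{N}\longrightarrow-\psi'(\beta)
=\iint\frac{V(x,y)\,e^{-\beta V(x,y)}}{s(x)s(y)} .
\label{eqenergy}
\end{equation}
Both limits hold in $L^1$ of the disorder as $N\to\infty$.}
\medskip

Thus the disorder averages converge, and both quantities are self-averaging.
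No conditions on $V$ are spelled out in \cite{dlm}, but an example below
shows that some condition is needed. Ours include every case treated there.
A bounded $V$ has $I=\mathbb R$ for any $p$ in any dimension, and
$V=-\ln|x-y|$ with uniform sites on $[0,1]$ has $I=(-1,\infty)$.

The derivation in \cite{dlm} is a formal evaluation of a functional integral.
A later discrete version \cite{dl} assumes a picture of the dominant saddle
points. The closest rigorous work we know concerns assignments, where the
bonds need not form a single ring. For continuous costs their free energy
follows from large deviation principles for random permutations
\cite{ak,tra,muk}; see \cite{dlp}, which also finds the prefactor. Reaching
the TSP along that route takes the large deviation principle, Varadhan's
lemma and a merging of cycles as in \cite{gk}, and singular potentials need
a further argument. Assignments between independent random points are
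studied in \cite{hlp} through contiguity and a chaos expansion. For single
rings, Cuckler and Kahn \cite{ck} prove the analogous lower bound on the
number of Hamiltonian cycles of a Dirac graph, by following a self-avoiding
walk with martingale estimates.

The proof given here (i) needs no discretization, counting, bound on
permanents or concentration inequality, (ii) works directly with a single
path, and (iii) treats smooth and singular potentials by the same argument.
Its main step is to choose the next site so that it and the other unvisited
sites are again \emph{exactly} independent with distribution $p$. Nothing
then has to be tracked along the path. This invariance is borrowed from
online matching, where it was used by Holden, Peres and Zhai \cite{hpz} and
by Gupta, Guruganesh, Peng and Wajc \cite{ggpw}. What we add is its use
inside Jensen's inequality to evaluate a quenched partition function.

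We first prove Eq.~(\ref{eqfree}) for a given solution $s$ with $\ln s$
integrable, and construct $s$ afterwards. As is usual in matrix scaling, and
as in \cite{hlp}, put
\begin{equation}
k(x,y)=\frac{e^{-\beta V(x,y)}}{s(x)s(y)} .
\label{eqk}
\end{equation}
Then $\ln k$ is integrable, and Eq.~(\ref{eqs}) says that $k$ has integral
$1$ in either variable. Each site lies on two bonds, so
\begin{equation}
\ln Z_N=2\sum_{i=1}^N\ln s(x_i)+\ln W_N ,
\label{eqgauge}
\end{equation}
where $W_N$ is the partition function with bond weight $k$ in place of
$e^{-\beta V}$. By the law of large numbers in $L^1$, Eq.~(\ref{eqfree})
will follow once we show that $\E|\ln W_N|=o(N)$.

Take an infinite sequence $x_0,x_1,\dots$ of independent sites, and consider
the open paths that start at $x_0$ and visit $x_1,\dots,x_n$:
\begin{equation}
U_n=\frac1{n!}\sum_{\sigma\in\Sigma_n}k(x_0,x_{\sigma(1)})
\prod_{i=2}^n k(x_{\sigma(i-1)},x_{\sigma(i)}),
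\label{eqU}
\end{equation}
with $U_0=1$. Integrating each term from its free end gives $\E U_n=1$.
Let $a_n=\E\ln U_n$, which is finite because
$|\ln U_n|\le\sum_{i\ne j}|\ln k(x_i,x_j)|$. Sorting the paths by their
first step gives
\begin{equation}
U_n=\frac1n\sum_{j=1}^n k_ju_j ,\qquad k_j=k(x_0,x_j).
\end{equation}
Here $u_j$ is the partition function of the open paths that start at $x_j$
and visit the rest of $x_1,\dots,x_n$. It has the law of $U_{n-1}$ and does
not depend on $x_0$.

Let a bar denote the average over $j=1,\dots,n$, and let $\E_0$ denote the
integral over $x_0$ alone. Suppose that $q_1,\dots,q_n$ are positive
functions of the sites such that
\begin{equation}
\bar q=1,\qquad \E_0\,q_j=1\quad\text{for every }j .
\label{eqfair}
\end{equation}
In words, the salesman goes to $x_j$ with probability $q_j/n$, and on
average over his present position he favors no site. The first condition
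and Jensen's inequality give
\begin{equation}
\ln U_n\ge\frac1n\sum_{j=1}^n q_j\ln\frac{k_ju_j}{q_j} .
\end{equation}
The second gives $\E[q_j\ln u_j]=a_{n-1}$, on integrating over $x_0$ first.
Therefore
\begin{equation}
a_n\ge a_{n-1}-\eta_n,\qquad
\eta_n=\frac1n\sum_{j=1}^n\E\Big[q_j\ln\frac{q_j}{k_j}\Big].
\label{eqstep}
\end{equation}

The choice $q_j=k_j$ would cost nothing, but $\bar k$ is only close to $1$.
We correct it by scaling down and adding back the deficits, a variant of the
rounding step in \cite{awr}. Put $r_j=k_j/\max(1,\bar k)$ and
\begin{equation}
q_j=\frac{r_j+(1-\bar r)+(1-\E_0r_j)}{1+(1-\E_0\bar r)} .
\label{eqq}
\end{equation}
The three terms in parentheses lie in $[0,1]$, because
$\bar r=\min(1,\bar k)$ and $\E_0r_j\le\E_0k_j=1$. Hence $0<q_j\le k_j+2$.
Averaging the numerator over either $j$ or $x_0$ gives the denominator, so
Eq.~(\ref{eqfair}) holds.

By the symmetry among $x_1,\dots,x_n$, the three terms in parentheses and
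the nonnegative variable $k_j-r_j$ all have the same mean,
$1-\E\min(1,\bar k)$. This mean tends to $0$ by the law of large numbers,
since given $x_0$ the $k_j$ are independent and identically distributed with
mean $1$. So $q_1\to k_1$ in probability as $n\to\infty$. Moreover,
\begin{align}
-k_1\le q_1\ln\frac{q_1}{k_1}
&\le(k_1+2)\ln\Big(1+\frac2{k_1}\Big)\nonumber\\
&\le2+2\ln3+2|\ln k_1| .
\end{align}
These bounds are integrable and do not depend on $n$. By dominated
convergence, $\eta_n=\E[q_1\ln(q_1/k_1)]\to0$. Using $|\ln t|\le2t-\ln t$
and summing Eq.~(\ref{eqstep}), we obtain
\begin{equation}
\E|\ln U_n|\le2-a_n\le2+\eta_1+\dots+\eta_n=o(n).
\end{equation}

To close the ring, call its $N=n+1$ sites $x_0,\dots,x_n$ and rotate each
tour so that it starts at $x_0$. Then $W_N$ is given by Eq.~(\ref{eqU}) with
an extra factor $k(x_{\sigma(n)},x_0)$ in each term. With
$\xi_j=|\ln k(x_j,x_0)|$ it follows that
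\begin{align}
\E\Big|\ln\frac{W_N}{U_n}\Big|&\le\E\max_{1\le j\le n}\xi_j\nonumber\\
&\le\sqrt n+n\,\E(\xi_1-\sqrt n)_+=o(n).
\end{align}
Thus $\E|\ln W_N|=o(N)$, which proves Eq.~(\ref{eqfree}).

The rest of the theorem follows from convexity. Equation (\ref{eqs}) is the
symmetric Schr\"odinger system of entropic optimal transport. Its
solvability is known (see \cite{csi,nutz}, and \cite{eot} for recent work on
integrable costs). To keep the proof self-contained we include an argument,
modeled on Csisz\'ar's use of the parallelogram law \cite{csi}. For
$\beta\in I$ and integrable $f$, put
$k_f(x,y)=e^{-\beta V(x,y)-f(x)-f(y)}$ and
\begin{align}
\Phi_\beta(f)&=\iint k_f+2\int f-1\nonumber\\
&=\iint(k_f-\ln k_f)-\beta\iint V-1 .
\label{eqPhi}
\end{align}
This is finite at $f=0$, and bounded below because $t-\ln t\ge|\ln t|$. Let
$f_m$ be a minimizing sequence. The identity
\begin{multline}
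\iint\big(\sqrt{k_f}-\sqrt{k_g}\big)^2\\
=\Phi_\beta(f)+\Phi_\beta(g)-2\Phi_\beta\Big(\frac{f+g}2\Big)
\end{multline}
shows that $\sqrt{k_{f_m}}$ is a Cauchy sequence in $L^2$. Passing to a
subsequence, $k_{f_m}$ converges almost everywhere to some $k$. By Fatou's
lemma,
\begin{equation}
\iint(k-\ln k)\le\lim_m\iint(k_{f_m}-\ln k_{f_m})<\infty ,
\label{eqfatou}
\end{equation}
so $\ln k$ is integrable. Hence $F_m(x,y)=f_m(x)+f_m(y)$ converges almost
everywhere to an integrable function. Fixing a typical pair $y,z$ in
$2f_m(x)=F_m(x,y)+F_m(x,z)-F_m(y,z)$, we see that $f_m$ converges almost
everywhere to an integrable $f$. Then $k=k_f$, and $f$ is a minimizer by
Eq.~(\ref{eqfatou}).

For every bounded $g$, the derivative of $\Phi_\beta(f+tg)$ at $t=0$ must
vanish, that is, $\int g=\iint k(x,y)g(x)$. This is Eq.~(\ref{eqs}) for
$s=e^f$. If $e^g$ is another solution with $g$ integrable, then $k_f$ and
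$k_g$ both have integral $1$ in each variable, while $\ln(k_f/k_g)$ is a sum
of integrable functions of one variable. So
$\iint(k_f-k_g)\ln(k_f/k_g)=0$. The integrand is nonnegative, which forces
$k_f=k_g$ and hence $f=g$ almost everywhere. This proves existence and
uniqueness, and also shows that $\psi(\beta)=\min\Phi_\beta$.

For the energy, let $\beta$ be interior to $I$, with $f$ and $k$ as above.
The functions $\psi_N=N^{-1}\ln Z_N$ are convex in $\beta$. So is
$\psi=\lim\E\psi_N$, which therefore has finite one-sided derivatives
$\psi'_-\le\psi'_+$ at $\beta$. Take $\gamma\ne\beta$ in $I$, and set
$\beta_t=\beta+t(\gamma-\beta)$ and $h=(\beta-\gamma)V+f(x)+f(y)$. For
$0<t\le1$, the bound $\psi(\beta_t)\le\Phi_{\beta_t}((1-t)f)$ reads
\begin{equation}
\frac{\psi(\beta_t)-\psi(\beta)}t
\le\iint k\,\frac{e^{th}-1}t-2\int f .
\end{equation}
At $t=1$ the first integrand is $e^{-\gamma V}-k$, which is integrable, and
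as $t\downarrow0$ it decreases to $kh$. The left side has a finite limit. By
monotone convergence $kh$ is integrable, hence so is $kV$, and the right
side tends to $(\beta-\gamma)\epsilon$, where $\epsilon=\iint kV$. Taking
$\gamma$ on each side of $\beta$ gives $\psi'_+\le-\epsilon\le\psi'_-$. Thus
$\psi'(\beta)=-\epsilon$.

The last step is Griffiths' standard argument \cite{gri}. By convexity,
$-\langle H\rangle/N=\psi_N'(\beta)$ lies between the two quotients
$[\psi_N(\beta\pm\tau)-\psi_N(\beta)]/(\pm\tau)$. For small $\tau>0$ these
converge in $L^1$ to the corresponding quotients of $\psi$, by
Eq.~(\ref{eqfree}). Letting $N\to\infty$ and then $\tau\to0$ gives
Eq.~(\ref{eqenergy}) and completes the proof of the theorem.

As an example, take uniform sites on a circle of unit length, with arc
distance $d$. When $V$ depends only on $d$, the constant
$s=(\iint e^{-\beta V})^{1/2}$ solves Eq.~(\ref{eqs}). For $V=d$ this gives
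$s^2=2(1-e^{-\beta/2})/\beta$, and we recover the energy
$\epsilon=1/\beta-1/[2(e^{\beta/2}-1)]$ found in \cite{dlm}. The circle also
shows that the hypothesis on $V$ cannot simply be omitted. For $V=e^{1/d}$
and $\beta>0$, the integral in Eq.~(\ref{eqenergy}) is finite. But with
probability $\ell^N$ all sites fall in a given arc of length $\ell$. So
$\E\langle H\rangle\ge N\ell^Ne^{1/\ell}$ for every small $\ell$, and the
mean energy is infinite.

The zero temperature equations of \cite{dlm} follow from the theorem when
$\mathcal D$ is a compact metric space, $p$ has full support and $V$ is
continuous. In that case the right side of Eq.~(\ref{eqs}) defines $s$ at
every point. For $\beta\ge1$ put $w_\beta=-\beta^{-1}\ln s$, so that
\begin{equation}
e^{-w_\beta(x)}=\big\|e^{w_\beta-V(x,\cdot)}\big\|_{L^\beta(p)} .
\label{eqnorm}
\end{equation}
Hence $|w_\beta(x)-w_\beta(x')|\le\max_y|V(x,y)-V(x',y)|$, while
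$|2\int w_\beta|\le\max|V|$ by Eq.~(\ref{eqfree}). By the Arzel\`a--Ascoli
theorem, $w_\beta$ converges uniformly to some $w$ along a sequence
$\beta\to\infty$. The norm in Eq.~(\ref{eqnorm}) becomes a maximum in the
limit, which gives
\begin{equation}
w(x)=\min_y\{V(x,y)-w(y)\}.
\label{eqw}
\end{equation}
In particular $w(x)+w(y)\le V(x,y)$, so the ground state energy
$E_{GS}=\min_\sigma H(\sigma)$ satisfies
\begin{equation}
2\sum_{i=1}^Nw(x_i)\le E_{GS}\le-\beta^{-1}\ln Z_N .
\label{eqsand}
\end{equation}
Divide by $N$, let $N\to\infty$, and then let $\beta\to\infty$ along the
sequence. This yields $E_{GS}/N\to2\int w$ in $L^1$. The left inequality in
Eq.~(\ref{eqsand}) holds for every solution of Eq.~(\ref{eqw}). When there
are several, the ground state energy is therefore given by one with the
largest integral.

In summary, the function $s$ of Dean, Lancaster and Majumdar turns the bond
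weight into a Markov kernel that preserves the distribution of the sites.
For integrable $V$ and $e^{-\beta V}$, a small correction to that kernel
keeps the unvisited sites exactly independent, at a cost per step that tends
to zero. The quenched and annealed free energies per site of the rescaled
open path then agree in the limit, and the formulas of \cite{dlm} follow.

\end{document}
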